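\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Exa}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathsf{T}}
\newcommand{\asto}{\overset{a.s.}\longrightarrow}

\title{A Short Proof of Convergence for\\ Self-aware Social Learning over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the self-aware social learning algorithm of Ntemos, Bordignon, Vlaski, and Sayed, in which agents with possibly different true hypotheses weight their neighbors according to the agreement of their private evidence. Their main theorem states that the beliefs in each limiting sub-network concentrate, in probability, on the hypotheses of largest sub-network confidence. We give a short, self-contained proof. It works on a single sample path and uses only the strong law of large numbers and the strict convexity of the square. No concentration inequality, auxiliary belief process, or convergence theorem for matrix powers is needed. The same argument gives almost sure convergence and the exact exponential rate.
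\end{abstract}

\begin{IEEEkeywords}
social learning, self-interested agents, adaptive combination weights, almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}
In {\em social learning} \cite{jadbabaie,lalitha,nedic,molavi,book}, the agents of a network try to decide among finitely many hypotheses. Each agent alternates between updating its belief with a private observation and pooling the result with the beliefs of its neighbors. With fixed weights on a strongly connected graph, all agents end up rejecting hypotheses by one common criterion. This is a drawback when their observations come from different hypotheses.

Ntemos, Bordignon, Vlaski, and Sayed \cite{source} address this with {\em adaptive} weights. Every agent keeps a second belief, built from its own data alone, and trusts a neighbor to the extent that these local beliefs overlap. In the limit the graph splits into sub-networks. The main result \cite[Theorem 2]{source} identifies the hypotheses that survive in each of them.\footnote{All numbering and all comparisons refer to the arXiv version of October 2021. The work later appeared in conference and journal form \cite{eusipco,journal}; we have not compared our argument with those texts.}

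The difficulty is that the weights are random and depend on the very observations they multiply. The proof in \cite[Appendices B--F]{source} applies McDiarmid's inequality twice and carries the resulting tail bounds through sums, products, and reciprocals. It then bounds the expected distance to a second belief process driven by the limiting weights. That process is analyzed with the Perron--Frobenius theorem and an argument from \cite[Lemma 8]{partial}. We know of no other proof of the theorem. This paper makes two contributions.
\begin{enumerate}
\item We prove the theorem without any of these steps. On almost every sample path, the error in the weights is $o(1/i)$ at time $i$, while the log-belief ratios are $O(i)$. Replacing the weights by their limits therefore costs only $o(1)$ per iteration. A weighted sum of the ratios then telescopes, and one application of Jensen's inequality shows that every agent follows this sum.
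\item We obtain a stronger conclusion from the same argument. Convergence holds almost surely, at an exact exponential rate that is given in closed form.
\end{enumerate}

The ingredients are classical. The linear recursion for log-belief ratios is standard, as is its combination with the law of large numbers for fixed weights \cite{lalitha,weak,book}. The limiting weights, and the insight that they are approached fast enough to determine the beliefs, are due to \cite{source}. Our last step is an invariance argument in the manner of LaSalle \cite{lasalle}, with a weighted quadratic function familiar from consensus theory \cite{nedicliu}. The device of stepping backwards from a subsequence that attains an upper limit, and then invoking a conserved quantity, goes back at least to the proof of the renewal theorem by Erd\H{o}s, Feller, and Pollard \cite{efp}.

Several later works study neighboring models. In \cite{community}, communities with different true hypotheses discount old data and leave their weights unchanged. In \cite{oukaci}, the aggregation rules vary with time, but they are chosen in advance and there is one true hypothesis. In \cite{interpretations}, the likelihoods converge while the combination matrix is fixed and primitive. These settings do not cover data-dependent weights whose limit disconnects the graph.

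\subsection{Notation}
Random quantities are set in boldface, and $\asto$ stands for almost sure convergence. We write $\mathds{1}$ for the vector of ones, $\mathbb{I}$ for an indicator, and $\|\cdot\|$ for the maximum norm. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $i\to\infty$. They apply entrywise and along a fixed sample path, with no uniformity over paths.

\section{Problem Formulation}
We recall the model of \cite{source}. The agents $\mathcal{N}=\{1,\ldots,N\}$ are the vertices of an undirected graph, and $\mathcal{N}^{\star}_k$ is the set of neighbors of $k$ other than $k$ itself. The set $\Theta$ of hypotheses is finite. Agent $k$ knows likelihoods $L_k(\cdot|\theta)$, $\theta\in\Theta$, on a finite set $\mathcal{Z}_k$. Its observations $\bs{\zeta}_{k,1},\bs{\zeta}_{k,2},\ldots$ are i.i.d.\ with law $L_k(\cdot|\theta^{(k)})$, where $\theta^{(k)}\in\Theta$ is its true hypothesis. The true hypotheses are drawn once, at the start, and all results below are conditional on their values.

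The Kullback--Leibler divergence from the true model of agent $k$ to hypothesis $\theta$ is
\begin{align}
d_k(\theta)\triangleq\mathbb{E}\log\frac{L_k(\bs{\zeta}_{k,1}|\theta^{(k)})}{L_k(\bs{\zeta}_{k,1}|\theta)}.
\end{align}
\begin{Def}{\bf (Observationally equivalent states)}.
The hypotheses that agent $k$ cannot tell apart from its own form the set
\begin{align}
\Theta^{\star}_k\triangleq\{\theta\in\Theta: L_k(\cdot|\theta)=L_k(\cdot|\theta^{(k)})\}.
\end{align}
\end{Def}
Thus $\theta^{(k)}\in\Theta^{\star}_k$, and $d_k$ is zero on $\Theta^{\star}_k$ and positive elsewhere.

\section{Adaptive Combination Weights}
Agent $k$ computes its {\em local belief} by Bayes' rule,
\begin{align}\label{local}
\bs{\pi}_{k,i}(\theta)\propto L_k(\bs{\zeta}_{k,i}|\theta)\,\bs{\pi}_{k,i-1}(\theta),
\end{align}
where $\propto$ indicates normalization over $\theta\in\Theta$. The overlap between agents $k$ and $\ell$ is
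\begin{align}\label{overlap}
\bs{\eta}_{k\ell,i}\triangleq
\begin{cases}
\sum_{\theta}\bs{\pi}_{k,i}(\theta)\bs{\pi}_{\ell,i}(\theta),&\ell\in\mathcal{N}^{\star}_k,\\
1,&\ell=k,\\
0,&\text{otherwise}.
\end{cases}
\end{align}
In \cite{source}, the first line is introduced as the posterior probability that the two agents have the same true hypothesis. The two descriptions agree: there, the hypothesis and data of one agent are independent of those of the other, so the joint posterior is the product of the local beliefs. We make no other use of independence across agents.

The weight that $k$ gives to $\ell$ is
\begin{align}\label{weights}
\bs{a}_{\ell k,i}\triangleq\frac{\bs{\eta}_{k\ell,i}}{\bs{\sigma}_{k,i}},\qquad
\bs{\sigma}_{k,i}\triangleq\sum_{\ell\in\mathcal{N}}\bs{\eta}_{k\ell,i},
\end{align}
so each column of $\bs{A}_i=[\bs{a}_{\ell k,i}]$ is a probability vector. The {\em cooperative beliefs} evolve by a Bayesian step followed by geometric averaging. Together, these two steps read
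\begin{align}\label{coop}
\bs{\mu}_{k,i}(\theta)\propto\prod_{\ell\in\mathcal{N}}\Big(L_\ell(\bs{\zeta}_{\ell,i}|\theta)\,\bs{\mu}_{\ell,i-1}(\theta)\Big)^{\bs{a}_{\ell k,i}}.
\end{align}
The two assumptions of \cite{source} are in force throughout. They keep all beliefs positive.
\begin{Asm}\label{priors}{\bf (Uniform prior beliefs)}.
For all $k$ and $\theta$, $\pi_{k,0}(\theta)=\mu_{k,0}(\theta)=1/|\Theta|$.
\end{Asm}
\begin{Asm}\label{support}{\bf (Full support)}.
All values $L_k(\zeta|\theta)$ exceed a constant $\alpha>0$.
\end{Asm}

\subsection{Behavior of Adaptive Weights}
Define
\begin{align}\label{eta}
\eta_{k\ell}\triangleq\frac{|\Theta^{\star}_k\cap\Theta^{\star}_\ell|}{|\Theta^{\star}_k|\,|\Theta^{\star}_\ell|},\qquad \ell\in\mathcal{N}^{\star}_k,
\end{align}
with $\eta_{kk}\triangleq1$ and $\eta_{k\ell}\triangleq0$ for all remaining pairs. Let $A_\infty$ be the matrix with entries
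\begin{align}\label{limitweights}
a_{\ell k,\infty}\triangleq\frac{\eta_{k\ell}}{\sigma_k},\qquad \sigma_k\triangleq\sum_{\ell\in\mathcal{N}}\eta_{k\ell}.
\end{align}
This is the limit found in \cite[Theorem 1]{source}. We need just one fact about how it is approached.
\begin{Lem}\label{rate}{\bf (Pathwise convergence of the weights)}.
Almost surely, $\bs{A}_i=A_\infty+o(1/i)$.
\end{Lem}
\begin{proof}
{\em See} Appendix \ref{appA}.
\end{proof}

\section{Analysis of the Algorithm}
Since $\eta_{k\ell}=\eta_{\ell k}$, the pairs with $\eta_{k\ell}>0$ form an undirected graph. Its connected components $\bar{\mathcal{N}}_1,\ldots,\bar{\mathcal{N}}_S$ are the {\em sub-networks}. For each of them, define $p_s\in\mathbb{R}^N$ by
\begin{align}\label{perron}
p_s(k)\triangleq\frac{\sigma_k\,\mathbb{I}_{k\in\bar{\mathcal{N}}_s}}{\sum_{\ell\in\bar{\mathcal{N}}_s}\sigma_\ell}.
\end{align}
This is a probability vector with support $\bar{\mathcal{N}}_s$. By symmetry, $\sum_{k\in\bar{\mathcal{N}}_s}\eta_{k\ell}=\sigma_\ell\,\mathbb{I}_{\ell\in\bar{\mathcal{N}}_s}$, which says that
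\begin{align}\label{invariant}
A_\infty p_s=p_s.
\end{align}
So $p_s$ is the Perron eigenvector of the $s$-th block of $A_\infty$, padded with zeros. As in \cite{source}, the {\em sub-network confidence} and its set of maximizers are
\begin{align}
C_s(\theta)&\triangleq-\sum_{k\in\bar{\mathcal{N}}_s}p_s(k)\,d_k(\theta),\\
\bar{\Theta}^{\star}_s&\triangleq\arg\max_{\theta\in\Theta}C_s(\theta).
\end{align}
We can now state the main result. Parts 1) and 2) are \cite[Theorem 2]{source}, with convergence in probability strengthened to almost sure convergence.

\begin{Thm}\label{main}{\bf (Convergence of the cooperative beliefs)}.
Let $k\in\bar{\mathcal{N}}_s$. For all $\theta,\theta'\in\Theta$,
\begin{align}\label{mainlimit}
\frac1i\log\frac{\bs{\mu}_{k,i}(\theta)}{\bs{\mu}_{k,i}(\theta')}\asto C_s(\theta)-C_s(\theta').
\end{align}
Consequently:
\begin{enumerate}
\item $\bs{\mu}_{k,i}(\theta)\asto0$ whenever $\theta\notin\bar{\Theta}^{\star}_s$.
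\item If $\bar{\Theta}^{\star}_s=\{\theta^{(k)}\}$, then $\bs{\mu}_{k,i}(\theta^{(k)})\asto1$.
\end{enumerate}
\end{Thm}
\begin{proof}
{\em See} Appendix \ref{appB}.
\end{proof}

The consistency criterion of \cite[Corollary 1]{source} becomes an almost sure statement as well. Only the second of its two conditions is needed.
\begin{Cor}{\bf (Globally consistent learning)}.
Suppose that $\bigcap_{\ell\in\bar{\mathcal{N}}_s}\Theta^{\star}_\ell=\{\theta^{(k)}\}$ for every $s$ and every $k\in\bar{\mathcal{N}}_s$. Then $\bs{\mu}_{k,i}(\theta^{(k)})\asto1$ for all $k\in\mathcal{N}$.
\end{Cor}
\begin{proof}
We have $C_s(\theta)\le0$, with equality exactly when $\theta\in\bigcap_{\ell\in\bar{\mathcal{N}}_s}\Theta^{\star}_\ell$. Now apply part 2) of Theorem \ref{main}.
\end{proof}

We close with two examples. The first illustrates \eqref{perron}. The second explains why Lemma \ref{rate} includes a rate.

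\begin{Exa}{\bf (An uninformed intermediary)}.
Following \cite[Example 2]{source}, take three mutually adjacent agents with $\Theta^{\star}_1=\Theta=\{\theta_1,\theta_2,\theta_3\}$, $\Theta^{\star}_2=\{\theta_2\}$, and $\Theta^{\star}_3=\{\theta_3\}$. Then $\eta_{12}=\eta_{13}=1/3$ and $\eta_{23}=0$, so agent $1$ holds all three in one sub-network. Formula \eqref{perron} gives $p_1=(5,4,4)^\T/13$.\footnote{The first column of $A_\infty$ is printed in \cite[Example 2]{source} as $(4,1,1)^\T/6$, whereas \eqref{limitweights} gives $(3,1,1)^\T/5$. This accounts for the different eigenvector reported there.} Every agent therefore rejects each hypothesis that fails to minimize $d_2+d_3$.
\end{Exa}

\begin{Exa}{\bf (An error of order $1/i$ is too large)}.
The log-belief ratios obey a recursion of the form $\lambda_i=A_i^\T(\lambda_{i-1}+x_i)$ with $\lambda_0=0$. Run it for two agents with the constant input $x_i=(1,-7)^\T$, and with artificial weights in which each agent gives $1/(2i+2)$ to the other. The matrices $A_i$ tend to the identity, under which the first coordinate would equal $i$. Yet induction gives $\lambda_i=(-i,-5i)^\T$. An error of order $1/i$ in the weights can thus reverse an agent's decision.
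\end{Exa}

\section{Conclusions}
The convergence theorem for self-aware social learning follows from three elementary facts. The weights settle faster than the log-belief ratios grow, averaging with the limiting weights preserves a weighted mean on each sub-network, and it strictly reduces any spread around that mean. Applied along a sample path, these facts prove the theorem of \cite{source} in almost sure form and identify the rate of learning.

\appendices
\section{Proof of Lemma \ref{rate}}\label{appA}
Consider the likelihood ratio
\begin{align}
\bs{r}_{k,i}(\theta)\triangleq\prod_{t=1}^i\frac{L_k(\bs{\zeta}_{k,t}|\theta)}{L_k(\bs{\zeta}_{k,t}|\theta^{(k)})}.
\end{align}
It equals $1$ if $\theta\in\Theta^{\star}_k$. Otherwise, the strong law of large numbers gives $\frac1i\log\bs{r}_{k,i}(\theta)\asto-d_k(\theta)<0$, so the ratio is almost surely $o(1/i)$. By \eqref{local} and Assumption \ref{priors}, almost surely,
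\begin{align}
\bs{\pi}_{k,i}(\theta)=\frac{\bs{r}_{k,i}(\theta)}{\sum_{\theta'}\bs{r}_{k,i}(\theta')}
=\frac{\mathbb{I}_{\theta\in\Theta^{\star}_k}}{|\Theta^{\star}_k|}+o(1/i).
\end{align}
Substituting into \eqref{overlap} gives $\bs{\eta}_{k\ell,i}=\eta_{k\ell}+o(1/i)$, and hence $\bs{\sigma}_{k,i}=\sigma_k+o(1/i)$. Since $\sigma_k\ge1$, the quotient in \eqref{weights} is $a_{\ell k,\infty}+o(1/i)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{appB}
Fix $s,\theta,\theta'$ and put $c\triangleq C_s(\theta)-C_s(\theta')$. Let $\bs{\lambda}_i,\bs{x}_i\in\mathbb{R}^N$ have entries
\begin{align}
\bs{\lambda}_{k,i}\triangleq\log\frac{\bs{\mu}_{k,i}(\theta)}{\bs{\mu}_{k,i}(\theta')},\quad
\bs{x}_{k,i}\triangleq\log\frac{L_k(\bs{\zeta}_{k,i}|\theta)}{L_k(\bs{\zeta}_{k,i}|\theta')}.
\end{align}
Since $\mathbb{E}\,\bs{x}_{k,i}=d_k(\theta')-d_k(\theta)$, the strong law gives $\frac1i\sum_{t=1}^i p_s^\T\bs{x}_t\asto c$. Fix a sample path on which this limit and Lemma \ref{rate} both hold. The rest of the proof is deterministic, so we drop the boldface.

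{\em Step 1: Replacing the weights.}
By \eqref{coop} and Assumption~\ref{priors},
\begin{align}
\lambda_i=A_i^\T(\lambda_{i-1}+x_i),\qquad\lambda_0=0.
\end{align}
Averaging does not increase the maximum norm, and $\|x_i\|\le\log(1/\alpha)$ by Assumption \ref{support}. Hence $\lambda_i=O(i)$, and Lemma \ref{rate} gives
\begin{align}\label{frozen}
\lambda_i=A_\infty^\T(\lambda_{i-1}+x_i)+o(1).
\end{align}

{\em Step 2: The weighted mean.}
Multiplying \eqref{frozen} by $p_s^\T$ and using \eqref{invariant}, we get
\begin{align}
p_s^\T\lambda_i-p_s^\T\lambda_{i-1}=p_s^\T x_i+o(1).
\end{align}
Summing over time shows that $p_s^\T\lambda_i/i\to c$. The bounded sequence $y_i\triangleq\lambda_i/i-c\mathds{1}$ therefore satisfies
\begin{align}\label{two}
p_s^\T y_i\to0,\qquad y_{i+1}=A_\infty^\T y_i+o(1).
\end{align}
The second relation is \eqref{frozen} at time $i+1$, divided by $i+1$; it uses $\lambda_i=O(i)$, $x_i=O(1)$, and $A_\infty^\T\mathds{1}=\mathds{1}$.

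{\em Step 3: Every agent follows the mean.}
Let
\begin{align}
V(z)\triangleq\sum_{k}p_s(k)\,z_k^2,\qquad v\triangleq\limsup_{i\to\infty}V(y_i).
\end{align}
To prove \eqref{mainlimit} it suffices to show that $v=0$. As $y_i$ is bounded, there is a sequence of times $i$ along which $V(y_{i+1})\to v$ and $y_i$ converges to some vector $z$. Then $V(z)\le v$, and \eqref{two} gives $p_s^\T z=0$ and $V(A_\infty^\T z)=v$. By Jensen's inequality and \eqref{invariant},
\begin{align}\label{jensen}
v&=\sum_k p_s(k)\Big(\sum_\ell a_{\ell k,\infty}\,z_\ell\Big)^2\nonumber\\
&\le\sum_k p_s(k)\sum_\ell a_{\ell k,\infty}\,z_\ell^2=V(z)\le v.
\end{align}
So Jensen's inequality is an equality for every $k\in\bar{\mathcal{N}}_s$. By strict convexity, $z$ is constant on the set $\{\ell:\eta_{k\ell}>0\}$, which contains $k$ itself. Since $\bar{\mathcal{N}}_s$ is connected, $z$ is constant on $\bar{\mathcal{N}}_s$, and the constant is $p_s^\T z=0$. Hence $v=V(z)=0$, which proves \eqref{mainlimit}.

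For part 1), let $\theta\notin\bar{\Theta}^{\star}_s$ and choose $\theta'\in\bar{\Theta}^{\star}_s$. Then $c<0$, so $\mu_{k,i}(\theta)\le e^{\lambda_{k,i}}\to0$ for $k\in\bar{\mathcal{N}}_s$. Part 2) follows because the finitely many entries of $\mu_{k,i}$ sum to one.\hfill$\blacksquare$

\end{document}
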